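# On the Generalization Effects of Uncertainty-Based Sampling in Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-based sampling draws a few random transformations of each training example and trains on those with the highest loss. Wu, Zhang, Valiant and Ré (2020) found that it beats random sampling in experiments, and asked for a theoretical account of its benefit. We show that it changes the exponent of the learning curve. First, for convex losses, keeping the worse of two candidates approximately recovers the estimator that is invariant under the entire group generated by the transformations. In finite dimension the recovery can be exact. Second, we consider noisy kernel regression with a target of smoothness $t$ on a $D$-dimensional manifold whose space of orbits has dimension $d$. For every compact Lie group of isometries, a fixed finite list of transformations lets uncertainty-based sampling attain the minimax rate $n^{-2t/(2t+d)}$. Random sampling from any fixed finite list cannot beat $n^{-2t/(2t+D)}$, the rate without augmentation, even with the best sampling weights and ridge parameter. Finally, we extend the upper bound to nonconvex models and to transformations that do not form a group.

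## 1 Introduction

An augmentation scheme must decide which transformed examples to train on. RandAugment (Cubuk et al., 2020) picks them at random. Wu et al. (2020) proposed drawing $C$ candidates per example and keeping the $S$ with the highest loss. This *uncertainty-based sampling* improved on RandAugment and was competitive with far more expensive policy search. Their theory treats the addition of given transformed points to a ridge regression. They left open whether their algorithm has a provable advantage over random sampling, and pointed out that an answer needs a data model with a large family of label-invariant transformations.

Existing theory describes two extremes. If the data are invariant under a group $G$, augmenting with all of $G$ replaces the input dimension by the dimension of the space of orbits, which is minimax optimal (Tahmasebi & Jegelka, 2023). A short list of transformations does much less. For projection estimators with $r$ features, of which $r_{\rm inv}$ are invariant, $K$ random group elements give error of order $r_{\rm inv}/n+r/(nK)$, and this is tight (Tahmasebi et al., 2026). In nonparametric problems with continuous symmetries, $K$ must therefore grow as a power of $n$. The same work shows that, in a rich model, averaging over a proper subset of a finite group cannot give exact invariance.

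We show that selecting by loss removes both restrictions. We consider a regularized linear model, possibly with infinitely many features, whose data distribution is invariant under a compact group. Table 1 summarizes the resulting rates.

| Scheme | Transformations | Squared error |
|---|---|---|
| Full augmentation (known) | all of $G$ | $n^{-2t/(2t+d)}$, minimax |
| Random sampling (Theorem 3.5) | any fixed finite list | $\Omega(n^{-2t/(2t+D)})$ |
| Uncertainty-based sampling (Theorem 3.3) | a suitable fixed finite list | $O(n^{-2t/(2t+d)})$ |

*Table 1. Rates for a target of smoothness $t>D/2$. The last row holds already for $C=2$ and $S=1$.*

Our first result is that selection acts as an *exact penalty for invariance*. The larger of two losses equals their mean plus half their absolute difference. The difference grows linearly as the model leaves the invariant subspace, so it can hold the model there against the label noise. Theorem 3.1 bounds the distance to the fully invariant estimator, although the algorithm never averages over the group.

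Our second result is a *separation between rates*. Theorem 3.3 shows that uncertainty-based sampling has the error of full augmentation up to a lower-order term. Theorem 3.5 shows that random sampling needs polynomially many distinct transformations to improve the exponent at all. For $d=1$ and $t=D$, the rates are $n^{-2D/(2D+1)}$ and $n^{-2/3}$. Since the first is minimax, no more elaborate search can improve its order in this model.

Finally, the mechanism needs neither convexity nor a group. Theorem 4.1 covers general bounded model classes and general expanding augmentations.

**Notations.** We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of $n$, and $a\asymp b$ if both directions hold. We use $O_P$ and $o_P$ for bounds in probability. The operator $a\otimes a$ maps $u$ to $\langle a,u\rangle a$.

## 2 Preliminaries

Parameters lie in a separable real Hilbert space $H$. A compact metrizable group $G$ acts on the inputs, and acts continuously on $H$ by orthogonal maps. Integrals over $G$ use the Haar probability measure. The operator $P=\int g\,dg$ projects onto the subspace $H_G$ of invariant parameters. Let $P^\perp=I-P$.

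Following Chen et al. (2020), the samples $(x_i,y_i)_{i\le n}$ are i.i.d., and $(gx,y)$ has the same law as $(x,y)$ for every $g\in G$. The loss $\ell(w;x,y)\ge0$ is convex and differentiable in $w$, and satisfies $\ell(gw;gx,y)=\ell(w;x,y)$. This covers the squared, logistic and multi-class cross-entropy losses on features with $\phi(gx)=g\phi(x)$. By the squared loss we mean $\frac12(\langle w,\phi(x)\rangle-y)^2$.

**The estimators.** Let $\pi$ be a distribution on $G$, such as the law of a short random composition of base transformations. Fix integers $1\le S<C$, and let $\mathrm{top}_S$ denote the average of the $S$ largest among $C$ numbers. For $\lambda>0$, define $\hat\beta^{\rm unc}$ as the minimizer of
$$
J(w)=\frac1n\sum_{i=1}^n\mathbb E_{F_1,\dots,F_C\sim\pi}\Big[\mathrm{top}_S\big(\ell(w;F_kx_i,y_i)\big)_{k\le C}\Big]+\frac\lambda2\|w\|^2, \tag{1}
$$
where the $F_k$ are independent.

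Algorithm 1 of Wu et al. (2020), run with weight decay, is stochastic subgradient descent on $J$. Indeed, the average gradient of the selected points is a subgradient of the expression in brackets. Since $J$ is $\lambda$-strongly convex, projected descent with step sizes $1/(\lambda j)$ has mean squared error at most $4\Gamma^2/(\lambda^2T)$ after $T$ steps, where $\Gamma$ bounds the subgradients (Rakhlin et al., 2012). We therefore study the minimizer.

Taking $S=C$ in (1) would give random sampling. Random sampling from the Haar measure has an invariant objective, so its unique minimizer is the *invariant estimator*
$$
\hat\beta^{\rm inv}=\arg\min_{w\in H_G}\ \frac1n\sum_{i=1}^n\ell(w;x_i,y_i)+\frac\lambda2\|w\|^2 .
$$
The parameters $C$ and $S$ enter our bounds only through
$$
\kappa=\tfrac12\min\{1,(C-S)/S\}.
$$
The choices $(C,S)=(4,1)$ and $(8,4)$ of Wu et al. both give $\kappa=1/2$.

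**Definition 2.1 (Gap).** Let $\bar F=\mathbb E_{F\sim\pi}F$. We say that $\pi$ has gap $\gamma\in(0,1]$ on a closed $G$-invariant subspace $V$ if $\|\bar Fu\|^2\le(1-\gamma)\|u\|^2$ for all $u\in V$.

## 3 Analyzing the Effects of Uncertainty-Based Sampling in an Over-parametrized Model

Random sampling only averages the noise that an example contributes in non-invariant directions. Selection adds a penalty that can cancel it. Section 3.1 quantifies this effect, and Sections 3.2 and 3.3 derive the rates.

### 3.1 Recovering the Invariant Estimator

**Example.** Let $H=\mathbb R$ and $G=\{\pm1\}$, and let $\pi$ flip the sign of $x$ with probability $0.1$. Then $\hat\beta^{\rm inv}=0$. For the squared loss, random sampling returns $0.8$ times the ordinary ridge estimator. With $C=2$ and $S=1$, however,
$$
J(w)-J(0)=-0.8\,w\cdot\frac1n\sum_ix_iy_i+0.18\,|w|\cdot\frac1n\sum_i|x_iy_i|+\frac{w^2}2\Big(\lambda+\frac1n\sum_ix_i^2\Big).
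$$
If $0<\mathbb E|xy|<\infty$, the first average tends to zero and the second does not. Hence $\hat\beta^{\rm unc}=0$ for all large $n$.

In general, the penalty must dominate in all directions at once. We measure the number of relevant directions using the non-invariant parts of the gradients:
$$
a_i=P^\perp\nabla\ell(\hat\beta^{\rm inv};x_i,y_i),\qquad A=\frac1n\sum_{i=1}^n\int(ga_i)\otimes(ga_i)\,dg .
$$
For the squared loss, also let $\|h\|_\pi^2=\frac1n\sum_i\mathbb E_{F\sim\pi}\langle h,\phi(Fx_i)\rangle^2$.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Suppose that $\pi$ has gap $\gamma$ on $V$. Fix $\rho\ge0$, $M\ge1$ and $\delta\in(0,1)$ such that*
$$
n\ge c_0\,\frac{M\log^3(2M/\delta)}{\kappa^2\gamma^2}. \tag{2}
$$
*Let $\mathcal E$ be the event that*

*(a) $\langle u,a_i\rangle^2\le M(\langle u,Au\rangle+\rho\|u\|^2)$ for all $u\in H$ and $i\le n$, and*

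*(b) $\langle u,Au\rangle\le\rho\|u\|^2$ for all $u\perp V$.*

*Then on $\mathcal E$, outside an event of probability at most $\delta$, the difference $h=\hat\beta^{\rm unc}-\hat\beta^{\rm inv}$ satisfies*
$$
\|h\|\le\sqrt\rho/\lambda .
$$
*For the squared loss, it also satisfies $\|h\|_\pi^2+\lambda\|h\|^2\le\rho/\lambda$.*

Condition (a) bounds the ridge leverage scores of the gradients, so $M$ is an effective dimension at scale $\rho$. The scale $\rho$ appears only in the analysis. We may decrease it until the effective dimension approaches the limit (2), which can make $\rho$ far smaller than $\lambda$. The proof is in Appendix A.1.

In finite dimension we can take $\rho=0$.

**Corollary 3.2 (Exact invariance).** *Let $x\in H=\mathbb R^p$, and let the loss depend on $w$ through $\langle w,x\rangle$. Let $\pi$ be uniform on orthogonal matrices $F_1=I,F_2,\dots,F_K$ that preserve the law of $(x,y)$, and let $G$ be the closed group they generate. Then $\pi$ has some gap $\gamma>0$ on $H_G^\perp$.*

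*Write $\nabla\ell(\hat\beta^{\rm inv};x_i,y_i)=r_ix_i$. Fix $b\ge1$ and suppose that (2) holds with $M=b^4p$. Outside an event of probability at most $\delta$, we have $\hat\beta^{\rm unc}=\hat\beta^{\rm inv}$ whenever*
$$
\max_i\|x_i\|^2\le bp,\qquad \frac1n\sum_ix_ix_i^\top\succeq I/b,\qquad \max_i|r_i|\le b\min_i|r_i| .
$$

*Proof.* If $\|\bar Fu\|=\|u\|$, then all the vectors $F_ku$ coincide, so $u\in H_G$. Compactness of the unit sphere gives the gap. Next,
$$
\langle u,a_i\rangle^2\le bp\max_jr_j^2\,\|P^\perp u\|^2,\qquad \langle u,Au\rangle\ge b^{-1}\min_jr_j^2\,\|P^\perp u\|^2 .
$$
So (a) and (b) hold with $\rho=0$ and $V=H_G^\perp$. ∎

The condition on $r_i$ holds, for example, for logistic regression with bounded scores. The group may be infinite even when $K=2$.

### 3.2 The Rate of Uncertainty-Based Sampling

We now take infinitely many features, in the setting of Tahmasebi & Jegelka (2023). Let $\mathcal X$ be a compact connected Riemannian manifold of dimension $D$ without boundary. Let $G$ be a compact Lie group of isometries whose principal orbits have codimension $d\ge1$. The input $x$ is uniform on $\mathcal X$, and
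$$
y=f^*(x)+\varepsilon ,
$$
where $f^*$ is $G$-invariant and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. The noise level $\sigma>0$ is fixed. We measure error in the norm $\|\cdot\|_2$ of $L^2(\mathcal X)$.

Let $(e_j)$ be an orthonormal eigenbasis of $(1-\Delta_{\mathcal X})^{1/2}$, with eigenvalues $\omega_j\ge1$. We choose each $e_j$ to be either invariant or orthogonal to all invariant functions. For $f=\sum_j\theta_je_j$, write $f_R=\sum_{\omega_j\le R}\theta_je_j$. We assume that, for some $t>D/2$,
$$
\|f^*\|_2\lesssim1,\qquad\|f^*-f^*_R\|_2\lesssim R^{-t}\quad\text{for all }R\ge1. \tag{3}
$$
Every ball in the Sobolev space of order $t$ satisfies (3).

The model is the Sobolev space $H$ with $\|f\|_H^2=\sum_j\omega_j^{2s}\theta_j^2$, where $s>D/2$. It has features with $\langle f,\phi(x)\rangle=f(x)$, and its definition does not involve $G$. We use the squared loss and write $\hat f^{\rm unc}$ and $\hat f^{\rm inv}$ for the two estimators.

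Let $V_R$ be the span of the non-invariant $e_j$ with $\omega_j\le R$. We say that $\pi$ has *gap exponent* $\chi\ge0$ if it has gap $\gtrsim R^{-\chi}$ on $V_R$ for all $R\ge1$. Because $\bar F$ preserves eigenspaces, this gap is the same in $L^2$ and in $H$.

**Theorem 3.3.** *Assume (3), and let $\pi$ have gap exponent $\chi$ with $D+2\chi<2t+d$. Take*
$$
s>\max\Big\{t,\ \frac{t(D+2\chi)}{2t+d-D-2\chi}\Big\},\qquad\lambda=n^{-2s/(2t+d)} .
$$
*Then for any fixed $1\le S<C$,*
$$
\|\hat f^{\rm unc}-\hat f^{\rm inv}\|_2^2=o_P\big(n^{-2t/(2t+d)}\big),\qquad\|\hat f^{\rm unc}-f^*\|_2^2=O_P\big(n^{-2t/(2t+d)}\big).
$$
*The bounds are uniform over targets that satisfy (3) with given constants.*

The rate $n^{-2t/(2t+d)}$ is minimax over invariant Sobolev balls of order $t$, among all estimators that know $G$ (Tahmasebi & Jegelka, 2023). The first bound says that selection loses nothing relative to full augmentation, even in the leading constant. The proof is in Appendix A.2.

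Since $2t+d>D+1$, the exponent $\chi=1/2$ always suffices. A finite list of transformations can always achieve it.

**Proposition 3.4.** *For every $G$ as above and every $\chi>0$, some finite subset of $G$ has a uniform distribution with gap exponent $\chi$.*

The proof is in Appendix A.3.

**Example.** Let $G$ be the rotations of the sphere $\mathbb S^2$ about one axis, so that $D=2$ and $d=1$. Let $\pi$ be uniform on the identity and the rotation by $2\pi\vartheta$, where $\vartheta$ is the golden ratio. At angular frequency $k\ne0$ the gap is $\sin^2(\pi k\vartheta)\gtrsim k^{-2}$, so $\chi=2$. For every $t>5/2$, this single rotation gives the minimax rate.

### 3.3 The Rate of Random Sampling

We allow random sampling a separate distribution for each example. Given $F_1,\dots,F_K\in G$ and weights $p_{ik}\ge0$ with $\sum_kp_{ik}=1$, let
$$
\hat f^{\rm rand}=\arg\min_{f\in H}\ \frac1n\sum_{i=1}^n\sum_{k=1}^Kp_{ik}\big(f(F_kx_i)-y_i\big)^2+\lambda\|f\|_H^2 . \tag{4}
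$$
The weights and $\lambda>0$ may be any measurable functions of $x_1,\dots,x_n$, chosen with knowledge of $f^*$ and $\sigma$. The list $F_1,\dots,F_K$ is deterministic but may depend on $n$.

**Theorem 3.5.** *Fix any $s>D/2$ and any invariant target with $\|f^*-f^*_R\|_2\asymp R^{-t}$ for $R\ge1$. There is $c>0$, and for each $\delta\in(0,1)$ there is $c_\delta>0$, such that the following holds for all large $n$. Every estimator of the form (4) with $K\le n^c$ satisfies*
$$
\|\hat f^{\rm rand}-f^*\|_2^2\ \ge\ c_\delta\,K^{-b}\,n^{-2t/(2t+D)},\qquad b=4+\frac{2D}{2s-D},
$$
*with probability at least $1-\delta$.*

One such target is $\sum_j\omega_j^{-t-d/2}e_j$, summed over the invariant $e_j$. The proof is in Appendix A.4.

**The separation.** Suppose that $d<D$, and take the list from Proposition 3.4 with $\chi=1/2$. With the same target, kernel and transformations, Theorems 3.3 and 3.5 give different exponents. To close the gap, random sampling needs $n^{\Omega(1)}$ distinct transformations. Over a fixed set of base transformations, this requires compositions of length $\Omega(\log n)$.

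The optimality condition for (1) shows that $\hat f^{\rm unc}$ itself has the form (4), with weights that depend on the observed labels. The whole gain comes from this dependence.

## 4 Extension to Nonlinear Models and General Transformations

Cropping and cutout are not invertible, and many models are not linear in their parameters. The following setting allows both.

Each input $x$ generates conditionally independent random views $z,z',\dots$. A *content* map $c$ satisfies $c(z)=c(x)$ almost surely. The label is $y=f^*(x)+\varepsilon$, where $f^*$ depends only on the content. The noise is independent of the input and its views, with $\mathbb E\varepsilon=0$, $|\varepsilon|\le1$ and $\mathbb E|\varepsilon|=\sigma>0$. Norms refer to the law of $z$, and $\Pi f=\mathbb E[f(z)\mid c(z)]$.

Let $z,z'$ be two views of one input. Given $z$, draw $\tilde z$ from the law of a view conditioned on having content $c(z)$. We say that the views have *expansion* $\gamma\in(0,1]$ if, for every measurable set $B$,
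$$
\Pr[\mathbf 1_B(z)\ne\mathbf 1_B(z')]\ \ge\ \gamma\,\Pr[\mathbf 1_B(z)\ne\mathbf 1_B(\tilde z)] . \tag{5}
$$
A class has *entropy exponent* $q>0$ if the logarithm of its covering number at scale $\tau$, in the supremum norm, is $O(\tau^{-q})$.

**Theorem 4.1.** *Assume (5). Let $\mathcal F$ be a uniformly closed class of $[-1,1]$-valued measurable functions that contains $f^*$. Suppose that $\mathcal F$ has entropy exponent $q$, and that $\Pi\mathcal F$ has entropy exponent $q_0<2$. Let $\hat f$ minimize (1) over $\mathcal F$, with the squared loss, $\lambda=0$, and views in place of $F_kx_i$. Then*
$$
\|\hat f-f^*\|_2^2=O_P\big(n^{-2/(2+q_0)}+n^{-1/q}\big).
$$

The first term is the usual rate for noisy regression over the invariant class $\Pi\mathcal F$. The full class contributes only $n^{-1/q}$. When $q_0<q<2$, both terms are smaller than the usual least squares bound $n^{-2/(2+q)}$ for $\mathcal F$. When $q\le1+q_0/2$, the invariant term determines the rate. The theorem concerns the global minimizer and makes no claim about finding it. The proof is in Appendix B.

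## 5 Related Work

**Selecting augmentations by loss.** Closely related algorithms are worst-of-$k$ training (Engstrom et al., 2019) and MaxUp (Gong et al., 2020). Gong et al. showed by Taylor expansion that, for small Gaussian perturbations, the maximum adds a gradient-norm penalty that the average lacks. Non-smooth penalties also explain sparsity in adversarially trained linear regression (Ribeiro et al., 2023). Yang et al. (2019) proved that population minimizers of the worst loss over whole transformation sets are invariant when the model contains all invariant functions. Our results concern finite samples and a few generators, and give a separation in the rate of the ordinary test error.

**Theoretical studies of invariance.** The benefit of full invariance was quantified by Chen et al. (2020), Mei et al. (2021) and Tahmasebi & Jegelka (2023). Tahmasebi et al. (2026) analyze partial augmentation for projection estimators. Theorem 3.5 is a counterpart of their tight bound that covers ridge regression with arbitrary lists, weights and regularization. Invariance can also be obtained by redesigning the estimator, through consistency constraints (Yang et al., 2023) or spectral methods (Soleymani et al., 2026). In our setting, the learner changes only which examples it trains on.

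**Techniques.** Lemma A.2 includes a regularized version of $\ell_1$ subspace embedding by sampling (Talagrand, 1990; Cohen & Peng, 2015). The analysis of $\hat f^{\rm inv}$ with a kernel smoother than the target is standard (Fischer & Steinwart, 2020). Bump functions and interpolation inequalities were used for lower bounds on kernel interpolation by Rakhlin & Zhai (2019). Condition (5) is a conductance condition on the augmentation graph of HaoChen et al. (2021). The two terms in Theorem 4.1 parallel the noisy and noiseless complexities of Mendelson (2015).

## 6 Conclusions and Future Work

We answered the question of Wu et al. (2020) on uncertainty-based sampling for label-invariant transformations. Keeping the worse of two candidates turns a fixed list of transformations into the statistical benefit of the whole group. Random sampling from that list leaves the exponent unchanged.

Several questions remain. Our rate bounds assume label noise and exact invariance, and the same penalty may cause bias when a transformation changes the label slightly. The lower bound concerns finite lists; some restriction is necessary, since Haar sampling gives $\hat f^{\rm inv}$ directly. We also do not treat label-mixing transformations such as mixup.

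---

**Organization of the Appendix.** Appendix A proves the results of Section 3. Appendix B proves Theorem 4.1.

## A Supplementary Materials for Section 3

**Standard tools.** Besides symmetrization and the contraction principle (Boucheron et al., 2013), we use the following facts.

- **(T1) Bernstein and Talagrand inequalities.** Consider an average of $n$ independent centered variables, bounded by $b$ and with average variance at most $v$. Its $L^q$ norm is $\lesssim\sqrt{qv/n}+qb/n$ for $q\ge2$. If $W$ is the supremum of a separable family of such averages, then with probability at least $1-\delta$ (Klein & Rio, 2005),
$$
W\lesssim\mathbb EW+\sqrt{v\log(1/\delta)/n}+b\log(1/\delta)/n .
$$
- **(T2) Operator Bernstein inequality** (Minsker, 2017). Let $Y_i$ be i.i.d. positive operators with $\mathbb EY_i\preceq I$ and $\operatorname{tr}Y_i\le m$, where $m\ge1$. Then $\Pr[\|\frac1n\sum_iY_i-\mathbb EY_1\|>\frac12]\lesssim me^{-cn/m}$.
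- **(T3) Weyl laws.** Uniformly in $x$ and $R\ge1$, we have $\sum_{\omega_j\le R}e_j(x)^2\lesssim R^D$ (Hörmander, 1968). The number of invariant $e_j$ with $\omega_j\le R$ is asymptotic to a positive multiple of $R^d$ (Brüning & Heintze, 1978).
- **(T4) Daniels' inequality** (Daniels, 1945). For the empirical distribution function $\hat U$ of i.i.d. uniform variables on $[0,1]$, we have $\Pr[\sup_{r>0}\hat U(r)/r>a]\le1/a$.
- **(T5) Anti-concentration** (Carbery & Wright, 2001). A nonzero, nonnegative polynomial $Q$ of degree at most two in Gaussian variables satisfies $\Pr[Q\le\theta\,\mathbb EQ]\lesssim\sqrt\theta$.

### A.1 Proof of Theorem 3.1

The first lemma extracts a penalty from the selection step.

**Lemma A.1.** *Let $(L_k,U_k)_{k\le C}$ be i.i.d. integrable pairs with $U_k\ge0$. Then*
$$
\mathbb E\,\mathrm{top}_S(L_k+U_k)_{k\le C}\ \ge\ \mathbb EL_1+\frac\kappa2\,\mathbb E|L_1-L_2|+\frac12\,\mathbb EU_1 .
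$$

*Proof.* We claim that every $v\in\mathbb R^C$ satisfies
$$
\mathrm{top}_S(v)-\mathrm{mean}(v)\ \ge\ \frac\kappa{C(C-1)}\sum_{k\ne l}|v_k-v_l| .
$$
Each side is the integral over $r\in\mathbb R$ of its value at the vector $(\mathbf 1\{v_k>r\})_k$. It therefore suffices to check zero-one vectors with $j$ ones, where $0<j<C$. The right side is then $2\kappa j(C-j)/(C(C-1))$, which is at most $2\kappa\min\{j,C-j\}/C$. The left side is $j(C-S)/(SC)$ if $j\le S$, and $(C-j)/C$ otherwise. The definition of $\kappa$ gives the claim.

Now $\mathrm{top}_S(L+U)\ge\frac12\mathrm{top}_S(L)+\frac12\mathrm{mean}(L+U)$. Apply the claim to $L$ and take expectations. ∎

The second lemma shows that this penalty dominates the noise in all directions. Below, $F$ and $F'$ are independent draws from $\pi$.

**Lemma A.2.** *In the setting of Theorem 3.1, let $\rho>0$. Let $b_1,\dots,b_n\in H_G^\perp$ be fixed vectors that satisfy (a) and (b) in place of the $a_i$. Let $g_i$ be independent Haar elements, and define*
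$$
Z(u)=\frac1n\sum_{i=1}^n\psi_u(g_ib_i),\qquad\psi_u(a)=\mathbb E_F\langle u,Fa\rangle+\frac\kappa2\,\mathbb E_{F,F'}|\langle u,(F-F')a\rangle| .
$$
*With probability at least $1-\delta$, we have $Z(u)\ge-\frac12\sqrt\rho\,\|u\|$ for all $u\in H$.*

*Proof.* **Step 1: norms.** Let $\nu$ be the law of $gb_I$, where $g$ is Haar and $I$ is a uniform index. Let $|u|_q$ be the $L^q(\nu)$ norm of $z\mapsto\langle u,z\rangle$. These seminorms are $G$-invariant, and $|u|_2^2=\langle u,Au\rangle$. Put
$$
N(u)=|u|_1+\sqrt\rho\,\|u\|,\qquad Q(u)=|u|_2^2+\rho\|u\|^2 .
$$
Since $A$ commutes with $G$, condition (a) gives $|u|_\infty^2\le MQ(u)$. Equivalently, $\langle z,(A+\rho)^{-1}z\rangle\le M$ on the support of $\nu$. Hence
$$
Q(u)\le|u|_\infty|u|_1+\rho\|u\|^2\le\sqrt{MQ(u)}\,N(u).
$$
It follows that
$$
Q(u)\le MN(u)^2,\qquad|u|_\infty\le MN(u). \tag{6}
$$

**Step 2: the mean.** The linear part of $Z$ has mean zero because $Pb_i=0$. Let $B=\bar F\bar F^\top=\mathbb E[FF'^{-1}]$. Substituting $g_i\mapsto F'^{-1}g_i$ and applying Jensen's inequality gives
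$$
\mathbb EZ(u)\ge\tfrac\kappa2\,|(I-B)u|_1 .
$$
As an average of group elements, $B$ is a contraction for each $|\cdot|_q$. Telescoping gives, for every integer $m\ge1$,
$$
|u|_1\le m\,|(I-B)u|_1+|B^mu|_2 .
$$
Write $u=u_V+u_\perp$ with $u_V\in V$ and $u_\perp\perp V$. By (b), $|B^mu_\perp|_2\le|u_\perp|_2\le\sqrt\rho\|u\|$. On $V$, the operator $B$ has norm at most $1-\gamma$ and commutes with the compression of $A$. Using (6),
$$
|B^mu_V|_2\le(1-\gamma)^m|u_V|_2\le2(1-\gamma)^m\sqrt M\,N(u).
$$
Take $m=\lceil\gamma^{-1}\log(16M)\rceil$, so that the last expression is at most $N(u)/2$. Then $m|(I-B)u|_1\ge N(u)/2-2\sqrt\rho\|u\|$, and so
$$
\mathbb EZ(u)\ \ge\ \frac\kappa{4m}N(u)-\frac12\sqrt\rho\,\|u\| . \tag{7}
$$

**Step 3: the fluctuations.** Let $\mathcal U=\{u:N(u)\le1\}$ and $W=\sup_{u\in\mathcal U}(\mathbb EZ(u)-Z(u))$. By (7) and positive homogeneity, it suffices to show $W\le\kappa/(4m)$.

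Let $\xi=\frac1n\sum_i\eta_ig_ib_i$, where the $\eta_i$ are independent random signs. Symmetrize, move the expectation over $F,F'$ outside the supremum, and remove the absolute value by contraction. Since $\mathcal U$ is symmetric and $G$-invariant, this gives
$$
\mathbb EW\le2(1+\kappa)\,\mathbb E\sup_{u\in\mathcal U}\langle u,\xi\rangle .
$$
Put $v=(A+\rho)^{-1}\xi$ and $q=2+\log M$, and let $q'$ be the conjugate exponent. For $u\in\mathcal U$, (6) gives $|u|_{q'}\le|u|_1^{1-1/q}|u|_\infty^{1/q}\le M^{1/q}\le e$. Hence
$$
\langle u,\xi\rangle=\int\langle u,z\rangle\langle v,z\rangle\,d\nu(z)+\rho\langle u,v\rangle\le e\,|v|_q+\sqrt\rho\,\|v\| .
$$
For the second term, $\rho\,\mathbb E\|v\|^2\le\mathbb E\langle\xi,(A+\rho)^{-1}\xi\rangle\le M/n$.

For the first term, fix $z$ in the support of $\nu$. Then $\langle v,z\rangle$ is the average of the independent centered variables $\eta_i\langle g_ib_i,(A+\rho)^{-1}z\rangle$. They are bounded by $M$, and their average variance is $|(A+\rho)^{-1}z|_2^2\le M$. By (T1) and Fubini's theorem, $\mathbb E|v|_q\lesssim\sqrt{qM/n}+qM/n$.

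Finally, $|\psi_u(a)|\le2\,\mathbb E_F|\langle u,Fa\rangle|$. So for $u\in\mathcal U$, by (6), the summands of $Z(u)$ are bounded by $2M$ and have average second moment at most $4M$. By (T1), with probability at least $1-\delta$,
$$
W\lesssim\sqrt{\frac{M\log(2M/\delta)}n}+\frac{M\log(2M/\delta)}n .
$$
All implied constants are absolute. Under (2) with $c_0$ large enough, this gives $W\le\kappa/(4m)$. ∎

*Proof of Theorem 3.1.* First let $\rho>0$. Replace each $x_i$ by $g_ix_i$, with independent Haar elements $g_i$. This preserves the law of the sample. It leaves $\hat\beta^{\rm inv}$, $A$ and the event $\mathcal E$ unchanged, and it replaces $a_i$ by $g_ia_i$. We may thus condition on the original sample and apply Lemma A.2. We conclude that on $\mathcal E$, outside an event of probability at most $\delta$,
$$
\frac1n\sum_i\psi_u(a_i)\ge-\frac12\sqrt\rho\,\|u\|\quad\text{for all }u\in H. \tag{8}
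$$

Let $\nabla_i=\nabla\ell(\hat\beta^{\rm inv};x_i,y_i)$. Convexity and invariance give
$$
\ell(\hat\beta^{\rm inv}+h;Fx_i,y_i)=\ell(\hat\beta^{\rm inv};x_i,y_i)+\langle h,P\nabla_i\rangle+\langle h,Fa_i\rangle+U_i(F),
$$
with $U_i(F)\ge0$. Optimality of $\hat\beta^{\rm inv}$ on $H_G$ gives $\frac1n\sum_iP\nabla_i+\lambda\hat\beta^{\rm inv}=0$. By Lemma A.1,
$$
0\ge J(\hat\beta^{\rm unc})-J(\hat\beta^{\rm inv})\ge\frac1n\sum_i\psi_h(a_i)+\frac\lambda2\|h\|^2+\frac1{2n}\sum_i\mathbb E_FU_i(F).
$$
Combining this with (8),
$$
2\lambda\|h\|^2+\frac2n\sum_i\mathbb E_FU_i(F)\le2\sqrt\rho\,\|h\|\le\lambda\|h\|^2+\frac\rho\lambda .
$$
This gives $\|h\|\le\sqrt\rho/\lambda$. For the squared loss, the second term on the left equals $\|h\|_\pi^2$, which gives the other claim.

If (a) and (b) hold with $\rho=0$, they hold for every $\rho>0$. The case $\rho=0$ follows by letting $\rho\downarrow0$ in $\Pr[\mathcal E,\ \|h\|>\sqrt\rho/\lambda]\le\delta$. ∎

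### A.2 Proof of Theorem 3.3

We first record three estimates that hold for every $s>D/2$. Let $\alpha=D/(2s)<1$ and $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$. Summing (T3) over dyadic frequency ranges gives, for every $\tau>0$,
$$
\langle\phi(x),(\Sigma+\tau)^{-1}\phi(x)\rangle=\sum_j\frac{e_j(x)^2}{1+\tau\omega_j^{2s}}\lesssim\tau^{-\alpha}.
$$
Consequently
$$
\|f\|_\infty^2\lesssim\tau^{-\alpha}\big(\|f\|_2^2+\tau\|f\|_H^2\big). \tag{9}
$$
Dyadic summation of (3) and (T3) also gives
$$
\|f^*_R\|_H^2\lesssim R^{2s-2t}+\log(2R),\qquad\|f^*-f^*_R\|_\infty\lesssim R^{D/2-t}. \tag{10}
$$
Next, fix $D'>D$ and put $R'=n^{1/D'}$ and $\tau=R'^{-2s}$. Consider the quadratic forms
$$
\frac1n\sum_if(x_i)^2,\qquad\|f\|_\pi^2,\qquad\frac1n\sum_i\frac{\mathbf 1\{|\varepsilon_i|\ge\sigma\}}{\Pr[|\varepsilon|\ge\sigma]}f(x_i)^2 .
$$
Each has mean $\|f\|_2^2$. Conjugate by $(\Sigma+\tau)^{-1/2}$ and apply (T2) with $m\asymp n^{D/D'}$. With probability tending to one, each of these forms $\hat q$ satisfies
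$$
\big|\hat q(f)-\|f\|_2^2\big|\le\tfrac12\big(\|f\|_2^2+\tau\|f\|_H^2\big)\quad\text{for all }f\in H. \tag{11}
$$

*Proof of Theorem 3.3.* Choose $D'\in(D+2\chi,\,2t+d)$ such that $s>tD'/(2t+d-D')$. Let $R=n^{1/(2t+d)}$, so that $\lambda=R^{-2s}\ge\tau$. We work on the event (11).

**Step 1: the invariant estimator.** Let $u=\hat f^{\rm inv}-f^*_R$ and $Q=\frac1n\sum_iu(x_i)^2+\lambda\|u\|_H^2$. By (11), $\|u\|_2^2+\lambda\|u\|_H^2\le2Q$. Testing the optimality condition against $u\in H_G$ gives
$$
Q=\frac1n\sum_i\varepsilon_iu(x_i)+\frac1n\sum_i(f^*-f^*_R)(x_i)\,u(x_i)-\lambda\langle f^*_R,u\rangle_H .
$$
By Cauchy–Schwarz, the first term is at most $\zeta\sqrt{2Q}$, where
$$
\zeta^2=\sum_{e_j\text{ invariant}}\frac{\big(\frac1n\sum_i\varepsilon_ie_j(x_i)\big)^2}{1+\lambda\omega_j^{2s}} .
$$
By (T3), $\mathbb E\zeta^2\lesssim R^d/n=R^{-2t}$. The second term is $O_P(R^{-t})\sqrt Q$ by (3) and Markov's inequality. The third is $O(R^{-t})\sqrt Q$ by (10), since $s>t$.

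Hence $Q=O_P(R^{-2t})$. With (3), (9) at scale $\lambda$, and (10), we obtain
$$
\|\hat f^{\rm inv}-f^*\|_2^2=O_P(R^{-2t}),\qquad\|\hat f^{\rm inv}-f^*\|_\infty=O_P(R^{D/2-t})=o_P(1). \tag{12}
$$

**Step 2: conditions (a) and (b).** Let $r_i=\hat f^{\rm inv}(x_i)-y_i$. By (12) and the Gaussian tail bound, with probability tending to one,
$$
\frac{\sigma^2}4\mathbf 1\{|\varepsilon_i|\ge\sigma\}\le r_i^2\lesssim\log n\quad\text{for all }i.
$$
For any $f\in H$, put $f'=P^\perp f$. Then
$$
\langle f,a_i\rangle=r_if'(x_i),\qquad\langle f,Af\rangle=\int\frac1n\sum_ir_i^2f'(gx_i)^2\,dg .
$$
Apply (11) to the functions $f'(g\,\cdot)$, which have the same norms as $f'$. The third and first forms give, respectively,
$$
\|f'\|_2^2\lesssim\langle f,Af\rangle+\tau\|f\|_H^2,\qquad\langle f,Af\rangle\lesssim\big(\|f'\|_2^2+\tau\|f\|_H^2\big)\log n . \tag{13}
$$
Take $V=V_{R'}$, $\rho=\tau\log^2n$ and $M=R'^D\log^2n$. For large $n$, (9) and the first bound in (13) give (a). If $f\perp V$, then $f'$ has only frequencies above $R'$, so $\|f'\|_2^2\le\tau\|f\|_H^2$. The second bound in (13) then gives (b).

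**Step 3: conclusion.** The gap on $V$ is $\gamma\gtrsim R'^{-\chi}$. Since $D+2\chi<D'$, condition (2) holds with $\delta=1/n$ for large $n$. Let $h=\hat f^{\rm unc}-\hat f^{\rm inv}$. By (11) and Theorem 3.1, with probability tending to one,
$$
\|h\|_2^2\le2\big(\|h\|_\pi^2+\lambda\|h\|_H^2\big)\le\frac{2\rho}\lambda=2(R/R')^{2s}\log^2n .
$$
The right side is $o(R^{-2t})$ by the choice of $D'$. Together with (12), this proves both claims. ∎

### A.3 Proof of Proposition 3.4

Every element of the Lie algebra of $G$ is tangent to a torus. So the Lie algebra has a basis tangent to circle subgroups $\iota_1,\dots,\iota_m:\mathbb R/\mathbb Z\to G$. The products $\iota_1(\theta_1)\cdots\iota_m(\theta_m)$ cover a neighborhood of the identity. Fix a representative of each of the finitely many components of $G$. By compactness, every $g\in G$ is a product of one representative and a bounded number of elements of these circles.

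Fix an integer $l\ge2/\chi$. By Perron (1921), there are reals $\vartheta_1,\dots,\vartheta_l$ with
$$
\max_i\operatorname{dist}(k\vartheta_i,\mathbb Z)\gtrsim|k|^{-1/l}\quad\text{for all integers }k\ne0 .
$$
Let $F_1,\dots,F_K$ consist of the identity, the representatives, and all the elements $\iota_j(\vartheta_i)$.

Fix $u\in V_R$ and one circle $\iota$. Its generator is a smooth vector field that preserves $V_R$. Since $\|\nabla f\|_2\le R\|f\|_2$ on $V_R$, it has norm $O(R)$ there. After complexifying, we can therefore write $u$ as an orthogonal sum $\sum_{|k|\lesssim R}u_k$ with $\iota(\theta)u_k=e^{2\pi\mathrm ik\theta}u_k$. For every $\theta$,
$$
\|\iota(\theta)u-u\|_2^2\le4\sum_{k\ne0}\|u_k\|_2^2\lesssim R^{2/l}\sum_{i\le l}\|\iota(\vartheta_i)u-u\|_2^2 .
$$
The triangle inequality now gives $\|gu-u\|_2\lesssim R^{1/l}\max_k\|F_ku-u\|_2$ for all $g\in G$. Since $Pu=0$, averaging over $g$ gives the same bound for $\|u\|_2$. Finally, the list contains the identity, so
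$$
\|u\|_2^2-\|\bar Fu\|_2^2=\tfrac12\mathbb E\|Fu-F'u\|_2^2\ge K^{-2}\max_k\|F_ku-u\|_2^2\gtrsim R^{-2/l}\|u\|_2^2 .\qquad∎
$$

### A.4 Proof of Theorem 3.5

Implied constants here may depend on $\delta$, but not on $n$, the list, the weights or $\lambda$. Let $R=n^{1/(2t+D)}$, and define
$$
\langle f,f'\rangle_n=\frac1n\sum_{i,k}p_{ik}f(F_kx_i)f'(F_kx_i),\qquad Q(f)=\|f\|_n^2+\lambda\|f\|_H^2 .
$$
Given the inputs, (4) is linear in the labels. Thus $\hat f^{\rm rand}=\bar f+\sum_i\varepsilon_iw_i$. Here $\bar f$ is the fit to the labels $f^*(x_i)$, and $w_i$ is the fit to the labels that equal one on example $i$ and zero elsewhere. Therefore
$$
\mathbb E_\varepsilon\|\hat f^{\rm rand}-f^*\|_2^2=\underbrace{\|\bar f-f^*\|_2^2}_{\text{bias}}+\underbrace{\sigma^2\sum_i\|w_i\|_2^2}_{\text{variance}} . \tag{14}
$$
We bound the variance for small $\lambda$ and the bias for large $\lambda$.

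**Lemma A.3.** *With probability at least $1-\delta/3$ over the inputs, for all weights and all $\lambda\le R^{-2s}$, we have $\sum_i\|w_i\|_2^2\gtrsim K^{-b}R^{-2t}$.*

*Proof.* Let $N_i(h)$ count the indices $j\ne i$ such that some $F_lx_j$ is at distance less than $h$ from some $F_kx_i$. Given $x_i$, these events are independent over $j$, and each has probability $O(K^2h^D)$.

Call $i$ *good* if $N_i(h)\le aK^2nh^D$ for all $h>0$. By a quantile coupling and (T4), a large enough constant $a\ge1$ makes each $i$ good with probability at least $1-\delta/6$. By Markov's inequality, at least half of the indices are good with probability at least $1-\delta/3$.

Fix a good $i$. Let $h_0=(2aK^2n)^{-1/D}$, so that $N_i(h_0)=0$. Put $h=\max\{\lambda^{1/(2s)},h_0\}\le1/R$.

There is a smooth $\psi:\mathcal X\to[0,1]$ that equals one at all the points $F_kx_i$, vanishes outside their $h$-neighborhood, and satisfies $\|\psi\|_H^2\lesssim Kh^{D-2s}$. To construct it, smooth the indicator of their $h/2$-neighborhood at a scale proportional to $h$. Its derivatives of order $j$ are $O(h^{-j})$, and its support has volume $O(Kh^D)$. This gives the norm bound for integer $s$, and interpolation gives it in general.

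Since $1/n\le2aK^2h^D$ and $\lambda\le h^{2s}$,
$$
Q(\psi)\le\frac{1+N_i(h)}n+\lambda\|\psi\|_H^2\lesssim K^2h^D .
$$
The optimality condition for $w_i$ reads
$$
\langle w_i,f\rangle_n+\lambda\langle w_i,f\rangle_H=\frac1n\sum_kp_{ik}f(F_kx_i)\quad\text{for all }f\in H.
$$
Let $v=\sum_kp_{ik}w_i(F_kx_i)$. Taking $f=w_i$ gives $Q(w_i)=v/n$. Taking $f=\psi$ and applying Cauchy–Schwarz gives $n^{-2}\le Q(w_i)Q(\psi)$. Hence
$$
\|w_i\|_\infty\ge v\gtrsim\frac1{nK^2h^D}. \tag{15}
$$

We claim that $\|w_i\|_H^2\lesssim v^2K^2h^{D-2s}$. If $h=\lambda^{1/(2s)}$, this follows from $\lambda\|w_i\|_H^2\le v/n$ and (15). If $h=h_0$, then $\psi$ fits the labels that define $w_i$ exactly. So $\|w_i\|_H\le\|\psi\|_H$, and the claim follows because (15) gives $v\gtrsim1$.

Taking $\tau=\|f\|_2^2/\|f\|_H^2$ in (9) yields $\|f\|_\infty\lesssim\|f\|_2^{1-\alpha}\|f\|_H^\alpha$. Apply this to $w_i$, using the claim and the identity $(2s-D)\alpha=D(1-\alpha)$. We obtain
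$$
\|w_i\|_2^2\gtrsim v^2K^{-2\alpha/(1-\alpha)}h^D\gtrsim\frac{K^{-b}}{n^2h^D}.
$$
The sum over good indices is therefore $\gtrsim K^{-b}R^D/n=K^{-b}R^{-2t}$. ∎

**Lemma A.4.** *There is $c>0$ such that, for large $n$ and $K\le n^c$, the following holds with probability at least $1-\delta/3$ over the inputs. For all weights and all $\lambda\ge R^{-2s}$, we have $\|\bar f-f^*\|_2^2\gtrsim R^{-2t}/K$.*

*Proof.* By the two-sided assumption on $f^*$, there is a constant $L$ such that $f_0=f^*_{LR}-f^*_R$ satisfies $\|f_0\|_2\gtrsim R^{-t}$. Define $f_1$ by multiplying the $j$-th coefficient of $f_0$ by $(R/\omega_j)^{2s}$. Then $\|f_1\|_2\le\|f_0\|_2$, and $\langle f,f_1\rangle_H=R^{2s}\langle f,f_0\rangle_2$ for all $f\in H$.

Choose $D'$ with $D<D'<\min\{2s,2t+D\}$, and let $R'=n^{1/D'}$ and $\tau=R'^{-2s}$. On invariant functions, $\|\cdot\|_n$ does not depend on the weights. By Markov's inequality and (11), with probability at least $1-\delta/3$ we have, for all weights and all $f\in H$,
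$$
\|f_1\|_n\lesssim\|f_0\|_2,\qquad\|f^*-f^*_{R'}\|_n\lesssim R'^{-t},\qquad\|f\|_n^2\lesssim K\big(\|f\|_2^2+\tau\|f\|_H^2\big). \tag{16}
$$
The last bound uses $p_{ik}\le1$ and applies (11) to each $f(F_k\,\cdot)$.

The optimality condition for $\bar f$, tested against $f_1$, is
$$
\lambda R^{2s}\langle\bar f,f_0\rangle_2=\langle f^*-\bar f,f_1\rangle_n .
$$
Since $\lambda R^{2s}\ge1$, it gives $|\langle\bar f,f_0\rangle_2|\lesssim\|f^*-\bar f\|_n\|f_0\|_2$. Also $\langle f^*,f_0\rangle_2=\|f_0\|_2^2$. Hence
$$
R^{-t}\lesssim\|f_0\|_2\lesssim\|f^*-\bar f\|_2+\|f^*-\bar f\|_n . \tag{17}
$$

It remains to bound the empirical norm. Comparing the objective at $\bar f$ and at $f^*_{R'}$ gives
$$
\lambda\|\bar f\|_H^2\le\|f^*-f^*_{R'}\|_n^2+\lambda\|f^*_{R'}\|_H^2 .
$$
We have $\tau\le\lambda$ and $\tau\log n\lesssim1/n$. So (10) and (16) give $\tau\|\bar f-f^*_{R'}\|_H^2\lesssim R'^{-2t}+1/n$. Applying (16) to $\bar f-f^*_{R'}$ and substituting into (17),
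$$
R^{-2t}\lesssim K\big(\|\bar f-f^*\|_2^2+R'^{-2t}+1/n\big).
$$
For some $c>0$ that depends only on $t$, $D$ and $D'$, we have $R'^{-2t}+1/n\lesssim n^{-2c}R^{-2t}$. When $K\le n^c$ and $n$ is large, these two terms can be absorbed into the left side. ∎

*Proof of Theorem 3.5.* By Lemmas A.3 and A.4, with probability at least $1-2\delta/3$ the right side of (14) is $\gtrsim K^{-b}R^{-2t}$, simultaneously for all weights and all $\lambda>0$. Given the inputs, the error is a nonnegative quadratic polynomial in the Gaussian noise. By (T5), with probability at least $1-\delta/3$ it is at least a constant times $\delta^2$ times its mean. ∎

## B Supplementary Materials for Section 4

Write $\mathbb E_n$ for the sample average. We first show that nonnegative functions concentrate at a fast rate if a small relative error is allowed.

**Lemma B.1.** *Let $\mathcal G$ be a class of $[0,4]$-valued functions with entropy exponent $q$, and fix $\theta\in(0,1/3]$. Uniformly over $g\in\mathcal G$,*
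$$
|\mathbb E_ng-\mathbb Eg|\le3\theta\,\mathbb Eg+O_P(\zeta_n),\qquad\zeta_n=n^{-1/q}+\frac{\log n}n .
$$

*Proof.* Consider an event with probability $p$ and empirical frequency $\hat p$. Since $e^{\pm\theta}\le1\pm\theta+\theta^2$,
$$
\mathbb E\exp\big(\theta n(\pm(\hat p-p)-\theta p)\big)\le1 .
$$
So over any $N$ events, the maximum of $(|\hat p-p|-\theta p)_+$ has mean at most $\log(2N+1)/(\theta n)$.

For each level $a\in(0,4]$, take a $(\theta a/2)$-net of $\mathcal G$ with log-cardinality $O(a^{-q})$, using one net for each dyadic range of $a$. Let $Y_a$ be the above maximum over the events $\{\tilde g>(1\pm\theta/2)a\}$, with $\tilde g$ in the net. Then $\mathbb EY_a\lesssim a^{-q}/n$. Every $g\in\mathcal G$ satisfies
$$
(1-\theta)\Pr[g>(1+\theta)a]-Y_a\ \le\ \mathbb E_n\mathbf 1\{g>a\}\ \le\ (1+\theta)\Pr[g>(1-\theta)a]+Y_a .
$$
Integrate over $n^{-1/q}\le a\le4$. The omitted levels contribute at most $n^{-1/q}$, and $\int\mathbb EY_a\,da\lesssim\zeta_n$. The result follows because $\frac{1+\theta}{1-\theta}\le1+3\theta$ and $\frac{1-\theta}{1+\theta}\ge1-3\theta$. ∎

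*Proof of Theorem 4.1.* For $f\in\mathcal F$, write $f-f^*=v+u$, where $v=\Pi f-f^*$ and $u=f-\Pi f$. Both parts are bounded by $2$. Define
$$
Tu(x)=\mathbb E[u(z)\mid x],\qquad\Delta u(x)=\mathbb E\big[|u(z)-u(z')|\ \big|\ x\big].
$$
Integrate (5) over the level sets of $u$. Since $\Pi u=0$, Jensen's inequality then gives
$$
\mathbb E\,\Delta u\ge\gamma\,\mathbb E|u(z)-u(\tilde z)|\ge\gamma\|u\|_1 . \tag{18}
$$

Let $\theta=\kappa\sigma\gamma/64$. The loss of $f$ on a view is $\frac12\varepsilon^2-\varepsilon(v+u)+\frac12(v+u)^2$. Moreover,
$$
\tfrac14(v+u)^2\ge2\theta(v+u)^2\ge\theta v^2-4\theta|u| .
$$
The function $v$ takes the same value on an input and all its views. So Lemma A.1 yields
$$
J(f)-J(f^*)\ \ge\ \mathbb E_n\big[\theta v^2-\varepsilon v\big]+\mathbb E_n\Big[\frac\kappa2|\varepsilon|\Delta u-\varepsilon Tu-4\theta\,T|u|\Big]. \tag{19}
$$

**The non-invariant part.** By (18), the second bracket in (19) has mean at least $(\kappa\sigma\gamma/2-4\theta)\|u\|_1$. It is a linear combination, with coefficients at most one in absolute value, of
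$$
|\varepsilon|\Delta u,\qquad(\varepsilon Tu)_+,\qquad(\varepsilon Tu)_-,\qquad T|u| .
$$
These functions take values in $[0,4]$, and their means sum to at most $4\|u\|_1$. Each is Lipschitz in $f$ for the supremum norm, so each ranges over a class with entropy exponent $q$. By Lemma B.1, uniformly in $f$, the second term of (19) is at least
$$
\Big(\frac{\kappa\sigma\gamma}2-16\theta\Big)\|u\|_1-O_P(\zeta_n)=\frac{\kappa\sigma\gamma}4\|u\|_1-O_P(\zeta_n).
$$

**The invariant part.** We use the following consequence of van der Vaart & Wellner (1996, Lemma 3.4.2). For a uniformly bounded class with entropy exponent $q_0<2$ and $L^2$ norms $O(r)$,
$$
\mathbb E\sup_g|\mathbb E_ng-\mathbb Eg|\lesssim r^{1-q_0/2}n^{-1/2}+r^{-q_0}n^{-1}.
$$
Let $\delta_n=n^{-1/(2+q_0)}$. Apply this bound to the functions $\theta v^2-\varepsilon v$ with $\|v\|_2\le2^j\delta_n$, for $j\ge0$. It gives $O(\delta_n^2\,2^{j(1-q_0/2)})$. Dividing by $2^j\delta_n^2$ and summing over $j$ shows that
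$$
\sup_v\frac{\big|(\mathbb E_n-\mathbb E)[\theta v^2-\varepsilon v]\big|}{\delta_n(\delta_n+\|v\|_2)}=O_P(1).
$$
Hence the first term of (19) is at least $\frac\theta2\|v\|_2^2-O_P(\delta_n^2)$, uniformly in $f$.

**Conclusion.** At $f=\hat f$, the left side of (19) is nonpositive. Therefore $\|v\|_2^2+\|u\|_1=O_P(\delta_n^2+\zeta_n)$. Finally,
$$
\|\hat f-f^*\|_2^2=\|v\|_2^2+\|u\|_2^2\le\|v\|_2^2+2\|u\|_1 ,
$$
and $(\log n)/n=O(\delta_n^2)$. This proves the theorem. ∎
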